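\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short derivation of the filtering equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cass, Clark and Crisan derived the Zakai and Kushner--Stratonovich equations for a signal that is specified by a martingale problem and may be correlated with the observation noise. They assume that the observation drift has finite average energy and finite transformed average energy. We give a short proof under the same assumptions. It consists of one integration by parts, under the original probability measure, against a stopped exponential of the observation. It needs no maximal inequality or regularisation for the likelihood ratio, no conditional Fubini theorem for stochastic integrals and no martingale representation theorem.
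\end{abstract}

\section{Introduction}

Nonlinear filtering is concerned with a random process, the signal, that is seen only through noisy observations. All that the observations reveal about its present value is contained in a conditional distribution, and the filtering equations describe how that distribution evolves. Our subject is the proof of these equations, so we first recall the proofs that are available.

The equations go back to Stratonovich \cite{str} and Kushner \cite{kus} and, in unnormalised form, to Duncan, Mortensen and Zakai \cite{zak}. Fujisaki, Kallianpur and Kunita \cite{fkk} obtained them under a finite energy condition by first proving a representation theorem for martingales as integrals against the innovation process. The linear equation can then be recovered from the nonlinear one, as in Ceci and Colaneri \cite{cc}, who change the measure on the observation filtration alone.

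The method of Kallianpur and Striebel \cite{ks} starts instead from a reference measure that turns the observation into a Brownian motion. One expands the product of the likelihood ratio $\tilde Z$ and a function of the signal by It\^o's formula, and conditions each term on the observations. The difficulty is that $\tilde Z$ need not be square integrable, so the conditioning of the stochastic integrals has to be justified. Bain and Crisan \cite{bc} replace $\tilde Z$ by a bounded approximation and pass to the limit; Campillo and Corso \cite{camp} give a recent account of their treatment. Germ and Gy\"ongy \cite{gg} prove projection theorems for the purpose. Cass, Clark and Crisan \cite{ccc}, who treat general martingale problems with correlated noise, show that $\tilde Z$ is an $H^1$ martingale by means of an entropy identity and the $L\log L$ maximal inequality. They then apply the Burkholder--Davis--Gundy inequalities and two conditional Fubini identities. The same estimates appear in the recent work of Xiong, Xu and Yang \cite{xxy}.

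In this paper we prove the main results of \cite{ccc}, Theorems 24 and 25 there, under their two energy conditions, (\ref{transformed}) and (\ref{energy}) below, without meeting this difficulty. The argument has two steps. First, when the unnormalised filter is paired with a function of the observations, the likelihood ratio cancels. What remains is an expectation under the original measure, which the product rule for two bounded processes evaluates. Second, the stochastic integral in the Zakai equation is localised by stopping that function of the observations, and the filter is left as it is. As a result, $\tilde Z$ is neither differentiated nor estimated.

The ingredients are classical. Testing against exponentials of the observation is a standard device; see Bensoussan \cite{ben}, Rozovsky and Lototsky \cite{rl}, and \cite{bc,ccc}. The product rule under the original measure is used to identify the gain in the innovations method \cite[Section VI.8]{rw}. It is combined with exponentials in the ``characteristic function'' technique of quantum filtering, see Gough and K\"ostler \cite{gk}, which is the calculation closest to ours. In those two arguments the form of the equation is known beforehand, from a representation theorem or as an ansatz. Our contribution is to observe that, for the linear equation and with stopped exponentials, the calculation is by itself a complete proof in the generality of \cite{ccc}.

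\section{The Filtering Framework}

The model is that of \cite{ccc}. We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\PP)$ satisfying the usual conditions. The signal $X$ has values in a complete separable metric space $\mathbb S$ and initial law $\pi_0$. The observation $Y$ has values in $\mathbb R^m$, and $\bar X=(X,Y)$ is adapted and c\`adl\`ag. For an $m$-dimensional $(\F_t)$-Brownian motion $W$ and a Borel function $h:\mathbb S\times\mathbb R^m\to\mathbb R^m$,
\begin{equation}
Y_t=\int_0^t h(\bar X_s)\dd s+W_t,\qquad
V_t:=\int_0^t|h(\bar X_s)|^2\dd s<\infty\quad\text{a.s.}
\label{obs}
\end{equation}

Let $A,B^1,\dots,B^m$ be operators that send a set $\mathcal D(A)$ of bounded Borel functions on $\mathbb S\times\mathbb R^m$ to bounded Borel functions, with $\mathbf 1\in\mathcal D(A)$ and $A\mathbf 1=0$. By a \emph{test function} we mean an element of $\mathcal D(A)$ with bounded partial derivatives in $y$. Every element of $\mathcal D(A)$ that does not depend on $y$ is one. For each test function $\varphi$ it is assumed that
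\begin{equation}
M^\varphi_t=\varphi(\bar X_t)-\varphi(\bar X_0)-\int_0^tA\varphi(\bar X_s)\dd s
\label{mp}
\end{equation}
is a c\`adl\`ag\footnote{This path regularity is implicit in \cite{ccc}, where It\^o's formula is applied to $\varphi(\bar X)$. If it is not assumed, the proofs below apply to c\`adl\`ag modifications and give the equations almost surely for each fixed $t$.} martingale and that
\begin{equation}
\langle M^\varphi,W^j\rangle_t=\int_0^t\Big(B^j\varphi+\frac{\partial\varphi}{\partial y_j}\Big)(\bar X_s)\dd s,\qquad j=1,\dots,m.
\label{cov}
\end{equation}
Note that $M^\varphi$ is bounded on bounded time intervals. We write $D\varphi$ for the vector with components\footnote{In \cite[Section 6]{ccc} the factor $h^j$ is printed in front of all three terms. This is a misprint: for $m=1$, $h=0$ and $\varphi=\sin y$ it would give $\sin Y$ finite variation. Lemma 23 and the Zakai equation of \cite{ccc} both correspond to (\ref{D}).}
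\begin{equation}
D_j\varphi=h^j\varphi+B^j\varphi+\frac{\partial\varphi}{\partial y_j},
\label{D}
\end{equation}
so that $|D\varphi|\le C_\varphi(1+|h|)$ for a constant $C_\varphi$. Let $(\Y_t)$ be the usual augmentation of the filtration generated by $Y$.

\begin{definition}
The \emph{filter} $\pi_t$ is the conditional distribution of $X_t$ given $\Y_t$. For a Borel function $f$ on $\mathbb S\times\mathbb R^m$ we put $\pi_t(f)=\int f(x,Y_t)\,\pi_t(\mathrm dx)$. Thus $\pi_t(f)=\E[f(\bar X_t)\mid\Y_t]$ whenever $f(\bar X_t)$ is integrable or nonnegative.
\end{definition}

We use the standard version of the filter \cite[Chapter 2]{bc}, for which $\pi(f)$ is the optional projection of $f(\bar X)$ when $f$ is bounded. The optional projection of a bounded c\`adl\`ag process is c\`adl\`ag \cite[Theorem VI.47]{dm}, so $\pi(\varphi)$ is c\`adl\`ag for every test function. This serves only to pass from fixed times to all times at once.

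\subsection{A Preliminary Result}

Consider the positive local martingale
\[
Z_t=\exp\Big(-\int_0^th(\bar X_s)^\top\dd W_s-\frac12V_t\Big).
\]
The two hypotheses of \cite{ccc} are that, for all $t>0$,
\begin{align}
\E\Big[\int_0^tZ_s|h(\bar X_s)|^2\dd s\Big]&<\infty,\label{transformed}\\
\E\Big[\int_0^t|h(\bar X_s)|^2\dd s\Big]&<\infty.\label{energy}
\end{align}
The first is needed only for the next lemma. The statement is part of \cite[Corollary 5]{ccc}. We prove it by a tightness argument of a familiar kind; compare Blanchet and Ruf \cite{br}.

\begin{lemma}\label{mart}
If (\ref{transformed}) holds, then $Z$ is a martingale.
\end{lemma}

\begin{proof}
Fix $t$, let $C$ be the expectation in (\ref{transformed}), and put $\sigma=t\wedge\inf\{s:V_s\ge n\}$. As $V_\sigma\le n$, the process $Z_{\cdot\wedge\sigma}$ is a martingale by Novikov's criterion. Conditioning on $\F_s$ gives
\[
\E[Z_\sigma V_\sigma]=\int_0^t\E\big[Z_\sigma|h(\bar X_s)|^2;\,s<\sigma\big]\dd s
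=\int_0^t\E\big[Z_s|h(\bar X_s)|^2;\,s<\sigma\big]\dd s\le C.
\]
Either $\sigma=t$ or $V_\sigma=n$, so $Z_\sigma\le Z_t+Z_\sigma V_\sigma/n$. Hence $1\le\E[Z_t]+C/n$ for every $n$. The supermartingale $Z$ therefore has constant mean $1$, and is a martingale.
\end{proof}

\section{The Change of Probability Measure}

From now on we assume that $Z$ is a martingale. Fix an arbitrary horizon $T$, and put $\mathrm d\tP=Z_T\dd\PP$ and $\tilde Z=1/Z$. The two measures are equivalent, so they have the same null sets and the same stochastic integrals. For $t\le T$, the restriction of $\tP$ to $\F_t$ does not depend on $T$, and $\PP$ has density $\tilde Z_t$ with respect to it.

By Girsanov's theorem, $Y$ is an $(\F_t)$-Brownian motion on $[0,T]$ under $\tP$. A completed Brownian filtration is right-continuous and $T$ is arbitrary, so each $\Y_t$ is generated by $(Y_s)_{s\le t}$ and the null sets.

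For a deterministic step function $r:[0,T]\to\mathbb R^m$, let
\[
\varepsilon^r_t=\exp\Big(i\int_0^tr_s^\top\dd Y_s+\frac12\int_0^t|r_s|^2\dd s\Big)
=1+\int_0^ti\varepsilon^r_sr_s^\top\dd Y_s .
\]
This is a bounded $(\Y_t)$-martingale under $\tP$. We recall why these exponentials form a total set (cf.\ \cite[Lemma B.39]{bc}).

\begin{lemma}\label{total}
Let $t\le T$. If $U\in L^1(\Y_t,\tP)$ and $\tE[\varepsilon^r_tU]=0$ for every $r$, then $U=0$ a.s.
\end{lemma}

\begin{proof}
For $t_1,\dots,t_k\le t$, each variable $\exp(i\sum_l\lambda_l^\top Y_{t_l})$ is a constant multiple of some $\varepsilon_t^r$. By uniqueness of Fourier transforms, $U$ has zero integral over every event in $\sigma(Y_{t_1},\dots,Y_{t_k})$. These events form a $\pi$-system that generates $\Y_t$ up to null sets.
\end{proof}

\section{The Unnormalised Conditional Distribution}

The density of $\PP$ with respect to $\tP$ on $\Y_t$ is $\zeta_t=\tE[\tilde Z_t\mid\Y_t]$. This is a $\tP$-martingale, which we take to be c\`adl\`ag. Almost every path is then bounded on $[0,T]$ and, since $\zeta_T>0$, strictly positive there.

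\begin{definition}
The \emph{unnormalised conditional distribution} is $\rho_t=\zeta_t\pi_t$.
\end{definition}

Let $t\le T$, let $f(\bar X_t)$ be $\PP$-integrable, and let $G$ be bounded and $\Y_t$-measurable. The definitions give $\tE|\rho_t(f)|\le\E|f(\bar X_t)|$ and
\begin{equation}
\tE[G\rho_t(f)]=\E[G\pi_t(f)]=\E[Gf(\bar X_t)].
\label{bayes}
\end{equation}
The last term equals $\tE[G\tilde Z_tf(\bar X_t)]$, so we have the Kallianpur--Striebel formula
\begin{equation}
\rho_t(f)=\tE[\tilde Z_tf(\bar X_t)\mid\Y_t]=\tE[\tilde Z_tf(\bar X_t)\mid\Y_T].
\label{ksformula}
\end{equation}
The second equality holds because the increments of $Y$ after time $t$ are $\tP$-independent of $\F_t$. This common value, the same for all $T\ge t$, is written $\tE[\tilde Z_tf(\bar X_t)\mid\Y]$ in \cite{ccc}.

Fix a test function $\varphi$. We have to identify the $\tP$-integrable, $\Y_t$-measurable variable
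\[
N_t=\rho_t(\varphi)-\pi_0(\varphi)-\int_0^t\rho_s(A\varphi)\dd s .
\]
The next lemma uses only the following consequence of (\ref{energy}):
\begin{equation}
\E\Big[\int_0^t|h(\bar X_s)|\dd s\Big]<\infty\quad\text{for all }t>0.
\label{first}
\end{equation}

\begin{lemma}\label{dual}
Assume (\ref{first}), and let $t\le T$. Let $g$ be a bounded, $(\Y_s)$-progressive, $\mathbb C^m$-valued process such that $G=1+\int_0^\cdot g_s^\top\dd Y_s$ is bounded on $[0,t]$. Then
\begin{equation}
\tE[G_tN_t]=\tE\Big[\int_0^tg_s^\top\rho_s(D\varphi)\dd s\Big].
\label{duality}
\end{equation}
\end{lemma}

\begin{proof}
Under $\PP$, the product rule and (\ref{obs})--(\ref{D}) give
\[
\mathrm d\big(G_s\varphi(\bar X_s)\big)
=\big(G_sA\varphi(\bar X_s)+g_s^\top D\varphi(\bar X_s)\big)\dd s
+G_s\dd M_s^\varphi+\varphi(\bar X_s)g_s^\top\dd W_s .
\]
The last two terms integrate bounded processes against square-integrable martingales, so they have mean zero. The drift is integrable by (\ref{first}). Take expectations and apply (\ref{bayes}) to each term:
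\[
\tE[G_t\rho_t(\varphi)]=\pi_0(\varphi)+\int_0^t\tE[G_s\rho_s(A\varphi)]\dd s+\int_0^t\tE[g_s^\top\rho_s(D\varphi)]\dd s .
\]
Under $\tP$, the process $G$ is a bounded martingale with mean $1$. Hence $\pi_0(\varphi)=\tE[G_t\pi_0(\varphi)]$, and $G_s$ may be replaced by $G_t$ in the first integral. This is (\ref{duality}).
\end{proof}

\section{The Filtering Equations}

In view of (\ref{ksformula}), the following theorem contains both assertions of \cite[Theorem 24]{ccc}. The assumption $\varphi^2\in\mathcal D(A)$ made there is not needed.

\begin{theorem}[Zakai equation]\label{zakai}
Assume (\ref{transformed}) and (\ref{energy}). For every test function $\varphi$, almost surely for all $t\ge0$,
\begin{equation}
\rho_t(\varphi)=\pi_0(\varphi)+\int_0^t\rho_s(A\varphi)\dd s+\int_0^t\rho_s(D\varphi)^\top\dd Y_s .
\label{zakaieq}
\end{equation}
In particular this holds, with $D\varphi=(h+B)\varphi$, for every $\varphi\in\mathcal D(A)$ that does not depend on $y$.
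\end{theorem}

\begin{proof}
By Lemma \ref{mart}, the two preceding sections apply. Jensen's inequality gives
\begin{equation}
\int_0^T|\rho_s(D\varphi)|^2\dd s\le\sup_{s\le T}\zeta_s^2\int_0^T\pi_s(|D\varphi|^2)\dd s<\infty\quad\text{a.s.},
\label{square}
\end{equation}
because the last integral has finite $\PP$-mean by (\ref{energy}). So the stochastic integral in (\ref{zakaieq}) is defined. Fix $t\le T$ and $n\ge1$, and put
\[
\tau=t\wedge\inf\Big\{u:\int_0^u|\rho_s(D\varphi)|^2\dd s\ge n\Big\},\qquad
J=\int_0^\tau\rho_s(D\varphi)^\top\dd Y_s .
\]
Then $\tau$ is a $(\Y_s)$-stopping time and $J\in L^2(\tP)$. For each step function $r$ we use, in turn, optional stopping, Lemma \ref{dual} with $G=\varepsilon^r_{\cdot\wedge\tau}$, and It\^o's isometry:
\[
\tE\big[\varepsilon^r_t\,\tE[N_t\mid\Y_\tau]\big]
=\tE[\varepsilon^r_\tau N_t]
=\tE\Big[\int_0^\tau i\varepsilon^r_sr_s^\top\rho_s(D\varphi)\dd s\Big]
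=\tE[\varepsilon^r_tJ].
\]
By Lemma \ref{total}, $\tE[N_t\mid\Y_\tau]=J$. The variables $1_{\{\tau=t\}}$ and $N_t1_{\{\tau=t\}}$ are $\Y_\tau$-measurable, so $N_t=J$ on $\{\tau=t\}$. By (\ref{square}), these events increase to an event of probability one as $n\to\infty$. Thus (\ref{zakaieq}) holds almost surely for each $t\le T$. Both sides are c\`adl\`ag and $T$ is arbitrary, so it holds for all $t$ at once.
\end{proof}

The next result contains \cite[Theorem 25]{ccc}. It follows by the usual normalisation.

\begin{theorem}[Kushner--Stratonovich equation]\label{kushner}
Assume (\ref{transformed}) and (\ref{energy}). For every test function $\varphi$, almost surely for all $t\ge0$,
\begin{align*}
\pi_t(\varphi)={}&\pi_0(\varphi)+\int_0^t\pi_s(A\varphi)\dd s\\
&+\int_0^t\big(\pi_s(D\varphi)-\pi_s(\varphi)\pi_s(h)\big)^\top\big(\mathrm dY_s-\pi_s(h)\dd s\big).
\end{align*}
If $\varphi$ does not depend on $y$, then $\pi_s(D\varphi)=\pi_s(\varphi h)+\pi_s(B\varphi)$.
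\end{theorem}

\begin{proof}
Since $M^{\mathbf 1}=0$, (\ref{cov}) shows that $D\mathbf 1(\bar X_s)=h(\bar X_s)$ for almost every $(s,\omega)$. Equation (\ref{zakaieq}) for $\mathbf 1$ therefore reads $\mathrm d\zeta_t=\zeta_t\pi_t(h)^\top\dd Y_t$. As $\zeta$ is strictly positive, It\^o's formula applies to $\pi_t(\varphi)=\rho_t(\varphi)/\zeta_t$ and yields
\begin{align*}
\mathrm d\pi_t(\varphi)={}&\pi_t(A\varphi)\dd t+\pi_t(D\varphi)^\top\dd Y_t-\pi_t(\varphi)\pi_t(h)^\top\dd Y_t\\
&-\pi_t(D\varphi)^\top\pi_t(h)\dd t+\pi_t(\varphi)|\pi_t(h)|^2\dd t .
\end{align*}
Collecting terms gives the result.
\end{proof}

\begin{remark}
In terms of \cite{ccc}, the proof dispenses with the entropy identity and maximal inequality of Lemma 4, the $H^1$ property in Corollary 5, the martingale $\int\tilde Z\dd\tilde M^\varphi$ of Proposition 16, both parts of Lemma 23, and the Burkholder--Davis--Gundy inequalities. There they justify the conditioning of stochastic integrals that involve $\tilde Z$. The natural localising times for those integrals depend on the signal, and stopping at them does not commute with conditioning on the observations. The only integral localised in Theorem \ref{zakai} is already adapted to the observations, so the pathwise bound (\ref{square}) is enough.
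\end{remark}

The derivation is now complete. We add a by-product, on which nothing above depends. If one is willing to use It\^o's representation theorem, then (\ref{square}) follows from Lemma \ref{dual}, and the hypotheses can be weakened. Kouritzin and Long \cite{kl} gave an earlier derivation of the Zakai equation without the finite energy condition, and \cite[Lemma 2.7]{xxy} identifies the integrand of the total mass process without presupposing that it is square integrable.

\begin{proposition}
In the model (\ref{obs})--(\ref{cov}), Theorems \ref{zakai} and \ref{kushner} remain true if (\ref{transformed}) and (\ref{energy}) are replaced by the assumptions that $Z$ is a martingale and that (\ref{first}) holds.
\end{proposition}

\begin{proof}
Only the finiteness of $\int_0^T|\rho_s(D\varphi)|^2\dd s$ needs a new argument. It\^o's theorem \cite[Section V.3]{ry} states that every local martingale of a completed Brownian filtration is a constant plus a stochastic integral against the Brownian motion. Lemma \ref{dual} with $g=0$ gives $\tE[N_T]=0$. Hence $\tE[N_T\mid\Y_t]=\int_0^t\eta_s^\top\dd Y_s$ for a predictable $\eta$ with $\int_0^T|\eta_s|^2\dd s<\infty$ a.s. Put $u^j_s=\operatorname{sgn}(\eta^j_s-\rho_s(D_j\varphi))$ and
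\[
\theta=T\wedge\inf\Big\{t:\int_0^t|\eta_s|^2\dd s+\Big|\int_0^tu_s^\top\dd Y_s\Big|\ge n\Big\}.
\]
Take $g=u1_{[0,\theta]}$, for which $G$ is bounded and $G_T$ is $\Y_\theta$-measurable. Optional stopping and It\^o's isometry give the first equality below, and Lemma \ref{dual} gives the second:
\[
\tE\Big[\int_0^\theta u_s^\top\eta_s\dd s\Big]=\tE[G_TN_T]=\tE\Big[\int_0^\theta u_s^\top\rho_s(D\varphi)\dd s\Big].
\]
Thus $\tE\int_0^\theta\sum_j|\eta_s^j-\rho_s(D_j\varphi)|\dd s=0$. Letting $n\to\infty$, we find that $\rho(D\varphi)=\eta$ almost everywhere on $[0,T]\times\Omega$, which proves the required finiteness.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bc} A. Bain and D. Crisan, \emph{Fundamentals of Stochastic Filtering}, Springer, 2009.

\bibitem{ben} A. Bensoussan, \emph{Stochastic Control of Partially Observable Systems}, Cambridge University Press, 1992.

\bibitem{br} J. Blanchet and J. Ruf, A weak convergence criterion for constructing changes of measure, \emph{Stoch. Models} 32 (2016), 233--252.

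\bibitem{camp} F. Campillo and M. Corso, A guided tour of the equations of nonlinear filtering for diffusion processes, arXiv:2606.09272, 2026.

\bibitem{ccc} T. Cass, M. Clark and D. Crisan, The filtering equations revisited, arXiv:1407.6043, 2014.

\bibitem{cc} C. Ceci and K. Colaneri, The Zakai equation of nonlinear filtering for jump-diffusion observation: existence and uniqueness, arXiv:1210.4279, 2012.

\bibitem{dm} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.

\bibitem{fkk} M. Fujisaki, G. Kallianpur and H. Kunita, Stochastic differential equations for the non linear filtering problem, \emph{Osaka J. Math.} 9 (1972), 19--40.

\bibitem{gg} F. Germ and I. Gy\"ongy, On partially observed jump diffusions I. The filtering equations, arXiv:2205.08286, 2022.

\bibitem{gk} J. Gough and C. K\"ostler, Quantum filtering in coherent states, arXiv:1303.0578.

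\bibitem{ks} G. Kallianpur and C. Striebel, Estimation of stochastic systems: arbitrary system process with additive white noise observation errors, \emph{Ann. Math. Statist.} 39 (1968), 785--801.

\bibitem{kl} M. A. Kouritzin and H. Long, On extending classical filtering equations, \emph{Statist. Probab. Lett.} 78 (2008), 3195--3202.

\bibitem{kus} H. J. Kushner, Dynamical equations for optimal nonlinear filtering, \emph{J. Differential Equations} 3 (1967), 179--190.

\bibitem{ry} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{rw} L. C. G. Rogers and D. Williams, \emph{Diffusions, Markov Processes and Martingales, Vol.~2}, Cambridge University Press, 2000.

\bibitem{rl} B. L. Rozovsky and S. V. Lototsky, \emph{Stochastic Evolution Systems}, 2nd ed., Springer, 2018.

\bibitem{str} R. L. Stratonovich, Conditional Markov processes, \emph{Theory Probab. Appl.} 5 (1960), 156--178.

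\bibitem{xxy} J. Xiong, W. Xu and Y. Yang, Uniqueness and stability of nonlinear filtering equations with unbounded random coefficients, arXiv:2609.28985, 2026.

\bibitem{zak} M. Zakai, On the optimal filtering of diffusion processes, \emph{Z. Wahrsch. Verw. Gebiete} 11 (1969), 230--243.

\end{thebibliography}

\end{document}
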